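# Bilinear Extrapolation under Unbounded Covariance Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-distribution prediction often concerns new combinations of two inputs, each of which was seen in training. When labels are bilinear in unknown embeddings, existing guarantees require the embedding covariances to change by a bounded factor. This fails for simple embeddings of infinite rank. We remove the requirement and show that, under a mild regularity condition, the worst-case extrapolation error is given up to constants by an explicit integral. For shifts with Hölder exponents $\theta_x,\theta_y$, the minimax squared error from $n$ samples and $2^d$ hypotheses has order $(d/n)^{\theta_x+\theta_y-1}$ if $\theta_x+\theta_y>1$, and $1/\log n$ if $\theta_x+\theta_y=1$. Below this threshold the test labels are not identified, even under exponential spectral decay. The optimal error is attained by averaging convex post-processings of a black-box regression estimate. For rank-$r$ embeddings, we determine the optimal exponent up to replacing $r$ by $r+1$.

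## 1 INTRODUCTION

A predictor trained on some combinations of two attributes is often deployed on others, such as a familiar object against a new background or a known treatment in a new population. A basic model for this situation is *bilinear combinatorial extrapolation* (Simchowitz et al., 2023). Labels satisfy

$$
\mathbb E(z\mid x,y)=h(x,y)=\langle f(x),g(y)\rangle, \tag{1}
$$

where $f,g$ are unknown embeddings into a Hilbert space. There are two distributions $\mu_1,\mu_2$ for $x$, and two distributions $\nu_1,\nu_2$ for $y$. Training data cover $\mu_1\otimes\nu_1$, $\mu_1\otimes\nu_2$ and $\mu_2\otimes\nu_1$. The task is to predict on $\mu_2\otimes\nu_2$.

Some relation between the distributions is needed. The existing theory assumes a *bounded change of covariance*,

$$
\mathbb E_{\mu_2}\,f\otimes f\preceq K^2\,\mathbb E_{\mu_1}\,f\otimes f,\qquad 
\mathbb E_{\nu_2}\,g\otimes g\preceq K^2\,\mathbb E_{\nu_1}\,g\otimes g, \tag{2}
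$$

either directly or through a lower bound on a smallest singular value. In finite dimension, (2) holds for some $K$ whenever the new embeddings lie in the span of the old ones. In infinite dimension it is much stronger. Directions that are faint under $\mu_1$ can be amplified by arbitrarily large factors under $\mu_2$, and Example 1 gives a natural family in which *every* infinite-rank embedding violates (2). To our knowledge, it has remained open when extrapolation is possible without (2), and at what rate.

We answer both questions. Let $\kappa_x(\lambda),\kappa_y(\lambda)$ be the factors that replace $K$ when a ridge $\lambda^2I$ is added to the covariances on the right of (2). We show that the worst test error compatible with training error $\epsilon$ has the order of

$$
\Omega(\epsilon):=\left(\int_\epsilon^\infty\frac{d\lambda}{\lambda^3\,\kappa_x(\lambda)^2\,\kappa_y(\lambda)^2}\right)^{-1/2}. \tag{3}
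$$

In particular, identification is guaranteed exactly when the integral diverges at zero. No eigengap or rate of spectral decay is assumed.

Two effects appear that are absent under (2). First, span inclusion no longer suffices: two models can agree exactly on all training blocks and give opposite predictions. Second, the optimal bound collects information from many regularization scales. At the threshold, each single scale gives only a constant bound, while their average is consistent.

Section 2 introduces the setting and a running example. Section 3 constructs the estimators, and Section 4 gives matching lower bounds, minimax rates and results for finite rank. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendix.

## 2 NOTATION AND SETUP

**Notations.** For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We identify a function in $L_2(\mu\otimes\nu)$ with its integral operator $L_2(\nu)\to L_2(\mu)$, so its $L_2$ norm is a Hilbert–Schmidt norm. The symbols $\lesssim,\asymp$ hide constants that depend only on the parameters $\eta,\theta_x,\theta_y$ below.

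**Bilinear models.** A *model* consists of a separable real Hilbert space $\mathcal H$ and embeddings $f,g$ with $\mathbb E_{\mu_i}\|f\|^2\le1$ and $\mathbb E_{\nu_i}\|g\|^2\le1$ for $i=1,2$. Its *rank* is $\dim\mathcal H$. Define $F_i:\mathcal H\to L_2(\mu_i)$ by $F_iw=\langle f(\cdot),w\rangle$, and define $G_i$ likewise. These operators have Hilbert–Schmidt norm at most one. The covariances are $\Sigma_i^x=F_i^*F_i$ and $\Sigma_i^y=G_i^*G_i$, and the four blocks of $h$ are

$$
\begin{pmatrix}A&B\\ C&D\end{pmatrix}=\begin{pmatrix}F_1G_1^*&F_1G_2^*\\ F_2G_1^*&F_2G_2^*\end{pmatrix}.
$$

We write $\|h\|_{\rm tr}^2=\|A\|_{\rm HS}^2+\|B\|_{\rm HS}^2+\|C\|_{\rm HS}^2$ for the squared training norm. The target is $D$.

**Shift profiles.** A *profile* is a nonincreasing function $\kappa:(0,\infty)\to[1,\infty)$ such that $\kappa(1)=1$ and $\varphi(\lambda):=\lambda\kappa(\lambda)$ is nondecreasing. A model *obeys* $(\kappa_x,\kappa_y)$ if, for all $\lambda>0$,

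$$
\Sigma_2^x\preceq\kappa_x(\lambda)^2(\Sigma_1^x+\lambda^2I),\qquad \Sigma_2^y\preceq\kappa_y(\lambda)^2(\Sigma_1^y+\lambda^2I). \tag{4}
$$

Every model obeys some pair of profiles: take $\kappa_x(\lambda)=\max\{1,\|F_2(\Sigma_1^x+\lambda^2I)^{-1/2}\|\}$, and similarly for $y$.

For $\eta\in(0,1]$, a profile is *$\eta$-regular* if $\varphi(\lambda)/\lambda^\eta$ is nondecreasing. The main case is the *Hölder profile* $\kappa(\lambda)=\max\{1,\lambda^{\theta-1}\}$ with $\theta\in(0,1]$, which is $\theta$-regular. By the weighted AM–GM inequality, the $x$ side obeys it whenever

$$
\|F_2w\|\le\|F_1w\|^{\theta}\|w\|^{1-\theta}\quad\text{for all }w\in\mathcal H. \tag{5}
$$

A constant on the right of (5) can be absorbed by rescaling $F_2$. Condition (2) is then the endpoint $\theta=1$.

**Example 1 (harmonic embeddings).** Let $f$ be a harmonic function of a latent attribute $\bar x$ in the unit disc, with $\|f\|\le1$. Under $\mu_i$, let $\bar x$ be uniform on the circle of radius $\varrho_i$, where $0<\varrho_1<\varrho_2<1$. Fourier expansion gives

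$$
\|F_iw\|^2=\sum_{k\ge0}c_k\varrho_i^{2k},\qquad c_k\ge0,\qquad \sum_kc_k\le\|w\|^2.
$$

Hölder's inequality yields (5) with $\theta=\log\varrho_2/\log\varrho_1$.

Suppose the functions $\langle f,w\rangle$ span an infinite-dimensional space. For every $m$, some nonzero one has $c_0=\dots=c_{m-1}=0$, since these are finitely many linear constraints. It satisfies $\|F_2w\|\ge(\varrho_2/\varrho_1)^m\|F_1w\|$. Thus (2) fails for every $K$.

**The modulus of extrapolation.** Fix two profiles. For $r\in\mathbb N\cup\{\infty\}$, define

$$
\omega_r(\epsilon):=\sup\{\|D-D'\|_{\rm HS}:\ \|h-h'\|_{\rm tr}\le\epsilon\}.
$$

The supremum is over all marginals and all pairs of models of rank at most $r$ that obey the profiles. We also set

$$
W(\lambda):=\lambda\kappa_x(\lambda)\kappa_y(\lambda),\qquad\text{so that}\qquad \Omega(\epsilon)^{-2}=\int_\epsilon^\infty W(\lambda)^{-2}\,\frac{d\lambda}\lambda .
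$$

Note that $W(\lambda)\ge\lambda$, that $W(\lambda)/\lambda$ is nonincreasing, and that $\lambda W(\lambda)$ is nondecreasing. For Hölder profiles, $W(\lambda)=\lambda^\gamma$ on $(0,1]$, where

$$
\gamma:=\theta_x+\theta_y-1.
$$

## 3 EXTRAPOLATION FROM A LEARNED PREDICTOR

Let $\hat h$ be any estimate of $h$ on the training blocks. Write $\hat A,\hat B,\hat C$ for its blocks and $\epsilon:=\|\hat h-h\|_{\rm tr}$ for its error. The estimate need not be bilinear or obey (4). We treat the four marginals as known; they involve no labels.

### 3.1 A Single Regularization Scale and Its Limitation

A natural approach is to learn a linear map from the old rows to the new rows on the shared columns, and then apply it to the new columns. For $\lambda>0$, let

$$
\hat S\in\arg\min_{S:L_2(\mu_1)\to L_2(\mu_2)}\ \|\hat C-S\hat A\|_{\rm HS}+\lambda\max\{1,\|S\|\}. \tag{6}
$$

This problem is convex. On finite domains it is a semidefinite program.

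**Proposition 1 (Proof in App. A.1).** *If the true model obeys $(\kappa_x,\kappa_y)$, then for every $\lambda>0$,*

$$
\|\hat S\hat B-D\|_{\rm HS}\le6\,W(\lambda)\,(1+\epsilon/\lambda)^2 .
$$

The estimator does not use the profiles, so the bound holds for the smallest profiles that the true model obeys. For Hölder profiles, $\lambda\asymp\epsilon$ gives error $O(\epsilon^\gamma)$. At $\gamma=0$, however, the bound stays constant however small $\epsilon$ becomes.

### 3.2 Averaging over Scales

The bias at scale $\lambda$ is large only if one embedding puts substantial variance on directions where the other has variance about $\lambda^2$. Total variance is bounded, so this cannot happen at many scales simultaneously. We exploit this by averaging.

Fix $\epsilon_0\in(0,1]$, and let $\lambda_j=2^j\epsilon_0$ for all $j\ge0$ with $\lambda_j\le1$. Define

$$
\hat S_j\in\arg\min_{\|S\|\le\kappa_x(\lambda_j)}\|\hat C-S\hat A\|_{\rm HS},\qquad 
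\hat D:=\frac{\sum_jW(\lambda_j)^{-2}\,\hat S_j\hat B}{\sum_jW(\lambda_j)^{-2}}. \tag{7}
$$

**Theorem 2 (Proof in App. A.2).** *If the true model obeys the $\eta$-regular profiles $(\kappa_x,\kappa_y)$, then*

$$
\|\hat D-D\|_{\rm HS}\le21\,\Omega(\epsilon_0)\left(\frac1\eta+\frac\epsilon{\epsilon_0}\right).
$$

**Example 2 (Ex. 1, continued).** For Hölder profiles and $\epsilon\le1$,

$$
\Omega(\epsilon)^{-2}=\frac12+\frac{\epsilon^{-2\gamma}-1}{2\gamma},
$$

where the fraction is read as $\log(1/\epsilon)$ if $\gamma=0$. Suppose both embeddings are as in Example 1, with the same radii. Theorem 2 gives a polynomial rate if $\varrho_2<\sqrt{\varrho_1}$, and a logarithmic rate if $\varrho_2=\sqrt{\varrho_1}$.

## 4 THE LIMITS OF EXTRAPOLATION

### 4.1 An Integral Test

Our main result is that Theorem 2 is sharp for every pair of regular profiles.

**Theorem 3 (Proof in App. B.2).** *There is a universal $c>0$ such that, for all $\eta$-regular profiles and all $\epsilon\in[0,1]$,*

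$$
c\,\eta^2\,\Omega(\epsilon)\le\omega_\infty(\epsilon)\le\frac{63}{\eta}\,\Omega(\epsilon).
$$

*In particular, $(A,B,C)$ determines $D$ throughout the class if and only if*

$$
\int_0^1\frac{d\lambda}{\lambda^3\kappa_x(\lambda)^2\kappa_y(\lambda)^2}=\infty .
$$

*The lower bound holds with $\|f\|,\|g\|\le1$ pointwise and a single test point.*

The mechanism is visible in rank two. In the following matrices, the boxed entry is the test entry:

$$
\begin{pmatrix}\boxed{\delta}&\delta&0\\ \delta^2&\delta^2&0\\ -\delta^2&\delta^2&\delta^4\end{pmatrix},\qquad
\begin{pmatrix}\boxed{-\delta}&\delta&0\\ \delta^2&\delta^2&\delta^4\\ -\delta^2&\delta^2&0\end{pmatrix}.
$$

The test row is a multiple of the second row on the left, and of the third row on the right. Only entries of size $\delta^4$ distinguish these explanations. Our construction repeats this ambiguity, alternating between rows and columns. Each step adds one dimension and moves the distinguishing entries to a finer scale. A step at scale $\lambda$ consumes variance of order $\delta^2/W(\lambda)^2$, and adding these costs gives (3). If the integral converges, the construction can continue forever, and no distinguishing entry remains.

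**Remark 1.** Regular profiles imply $\ker\Sigma_1^x\subseteq\ker\Sigma_2^x$, and likewise for $y$. This span inclusion identifies $D$ in every finite rank. Theorem 3 shows that it fails to do so in infinite rank. Fast spectral decay does not help: for Hölder profiles with $\gamma\ne0$, the hard instances have exponentially decaying covariance spectra, uniformly in $\epsilon$.

### 4.2 Minimax Rates

Suppose we observe $n$ independent triples $(x,y,z)$. The inputs follow the equal mixture of the three training blocks, and $z=h(x,y)+N(0,1)$. The learner knows the marginals and a class $\mathcal F\ni h$ of at most $2^d$ functions bounded by one, where $d\ge1$ is an integer. Only the true $h$ must come from a model obeying the profiles. Let $\mathfrak M(n,d)$ be the minimax value of $\mathbb E\|\hat D-D\|_{\rm HS}^2$, for the worst marginals and class.

**Theorem 4 (Proof in App. B.3).** *For regular profiles and $n\ge d$,*

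$$
\Omega(n^{-1/2})^2\lesssim\mathfrak M(n,d)\lesssim\Omega\big(\sqrt{d/n}\big)^2.
$$

*For Hölder profiles there is $c_0=c_0(\theta_x,\theta_y)$ such that, for $n\ge(2d)^{c_0}$,*

$$
\mathfrak M(n,d)\asymp\begin{cases}(d/n)^{\theta_x+\theta_y-1},&\theta_x+\theta_y>1,\\ 1/\log n,&\theta_x+\theta_y=1,\\ 1,&\theta_x+\theta_y<1.\end{cases}
$$

*In the first case, least squares followed by (6) attains the rate without knowledge of $\theta_x,\theta_y$.*

**Remark 2.** The guarantees of Simchowitz et al. (2023) concern the corner $\theta_x=\theta_y=1$, and they also rely on spectral decay. Theorem 4 covers the whole square $(0,1]^2$. If every member of $\mathcal F$ obeys the profiles, Theorem 3 shows that least squares alone attains the upper bound, without access to the marginals.

### 4.3 Finite Rank and Balanced Embeddings

Finite rank restores identification, but the threshold still governs stability. For Hölder profiles, let $\theta_k=\theta_x$ for odd $k$ and $\theta_k=\theta_y$ for even $k$. Define

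$$
m_0=0,\qquad m_k=\frac{1+(1-\theta_{k-1})m_{k-1}}{\theta_k},\qquad\gamma_k=\frac1{m_k}. \tag{8}
$$

**Theorem 5 (Proof in App. C.1).** *For Hölder profiles, $2\le r<\infty$ and $\epsilon\in(0,1]$,*

$$
\frac{\epsilon^{\gamma_r}}{25(r+1)^2}\le\omega_r(\epsilon)\le15(r+1)^{3/2}\,\epsilon^{\gamma_{r+1}} .
$$

Neither bound involves a smallest singular value. With $\chi=(1-\theta_x)(1-\theta_y)/(\theta_x\theta_y)$, the exponents for even $r$ are

$$
\gamma_r=\frac{\gamma}{1-\chi^{r/2}}\quad(\gamma\ne0),\qquad\gamma_r=\frac{2\theta_x\theta_y}{r}\quad(\gamma=0).
$$

They converge geometrically to $\gamma$ above the threshold, have order $1/r$ at the threshold, and are exponentially small below it. In the last case, taking $\epsilon=2^{-m_r}$ shows that accuracy a small multiple of $r^{-2}$ requires a sample size doubly exponential in $r$.

Simchowitz et al. (2023) work with *balanced* embeddings, meaning $\Sigma_1^x=\Sigma_1^y$. Under (2), this is essentially a choice of basis. Under unbounded shift it is a substantive assumption, which changes the exponent. Let $\omega^{\rm bal}$ denote $\omega_\infty$ restricted to balanced models.

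**Proposition 6 (Proof in App. C.2).** *For Hölder profiles with $\theta_x=\theta_y=\theta$ and $\epsilon\in(0,1]$,*

$$
\tfrac18\,\epsilon^{\theta/(2-\theta)}\le\omega^{\rm bal}(\epsilon)\le6\,\epsilon^{\theta/(2-\theta)}.
$$

## 5 RELATED WORK

The closest work is Simchowitz et al. (2023), who formulated the infinite-dimensional problem and proved extrapolation under (2) and gradual spectral decay. Bounds for well-conditioned low-rank models appear in Shah et al. (2020) and Netanyahu et al. (2023), and underlie the recent analysis of Jung et al. (2026). Cai et al. (2016) recover a missing block of an approximately low-rank matrix under a singular value gap. Agarwal et al. (2023) use span inclusion together with spectral conditions. These results do not characterize identification or rates under (4).

Our basic error decomposition has the doubly robust form familiar from panel data (Arkhangelsky et al., 2021) and from functionals of inverse problems (Bennett et al., 2023). Here neither $SA=C$ nor $AT^*=B$ need have a bounded solution. Condition (4) is a form of approximate source condition (Hofmann, 2006), or a bound on a $K$-functional (Bergh and Löfström, 1976). Condition (5) parallels the transfer exponent of Hanneke and Kpotufe (2019). Deriving statistical rates from a modulus follows Donoho and Liu (1991).

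Several tools come from analysis. Lemma 8 is a weighted quadratic estimate of a standard type (McIntosh, 1986). The slowly varying majorant in App. B.2 is a frequency envelope (Tao, 2001). The triangular pattern in App. B.1 and C.1 is the one behind the double limit criterion of Grothendieck (1952). The threshold $\theta_x+\theta_y=1$ is analogous to that of Young (1936) for integrating one Hölder function against another.

## 6 DISCUSSION

Bounded change of covariance is not necessary for bilinear extrapolation. What matters is the product of the two shifts, accumulated over scales as in (3). The results have three limitations.

- Our post-processing uses all four marginals. This is more unlabeled information than Simchowitz et al. (2023) require, and we have not quantified how many unlabeled samples suffice.
- Theorem 5 leaves a gap of one in the rank, and Proposition 6 treats only equal exponents.
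- The lower bounds concern all models with given profiles. Knowledge of more structure, such as the latent geometry in Example 1, may allow extrapolation below the threshold.

# Supplementary Materials

## A Deferred Proofs: Section 3

The minimizers in (6) and (7) exist, because operator norm balls are compact in the weak operator topology and the objectives are lower semicontinuous in that topology.

For a model obeying (4), define

$$
S_\lambda=F_2(\Sigma_1^x+\lambda^2I)^{-1}F_1^*,\qquad R_x(\lambda)=F_2-S_\lambda F_1=\lambda^2F_2(\Sigma_1^x+\lambda^2I)^{-1}.
$$

Define $T_\lambda$ and $R_y(\lambda)=G_2-T_\lambda G_1$ in the same way. Since $\|F_2(\Sigma_1^x+\lambda^2I)^{-1/2}\|\le\kappa_x(\lambda)$, and similarly for $y$,

$$
\|S_\lambda\|\le\kappa_x,\quad\|R_x\|\le\varphi_x,\quad\|T_\lambda\|\le\kappa_y,\quad\|R_y\|\le\varphi_y. \tag{9}
$$

We omit the argument $\lambda$ when it is clear. As $C-S_\lambda A=R_xG_1^*$ and $\kappa_x\ge1$,

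$$
\|\hat C-S_\lambda\hat A\|_{\rm HS}\le\|R_xG_1^*\|_{\rm HS}+2\kappa_x\epsilon. \tag{10}
$$

**Lemma 7.** *For any $\lambda>0$, $s\ge1$ and operator $S$ with $\|S\|\le s$,*

$$
\|S\hat B-D\|_{\rm HS}\le\kappa_y\|\hat C-S\hat A\|_{\rm HS}+3s\kappa_y\epsilon+s\|R_yF_1^*\|_{\rm HS}+\|R_yF_2^*\|_{\rm HS}.
$$

*Proof.* Substituting $G_2=T_\lambda G_1+R_y$ into $SB-D=(SF_1-F_2)G_2^*$ gives

$$
S\hat B-D=S(\hat B-B)+(SA-C)T_\lambda^*+(SF_1-F_2)R_y^*.
$$

The first term has norm at most $s\epsilon$. Also, $\|SA-C\|_{\rm HS}\le\|S\hat A-\hat C\|_{\rm HS}+2s\epsilon$. Now use (9). ∎

### A.1 Proof for Proposition 1

Let $J$ be the objective in (6). By (9) and (10),

$$
J(\hat S)\le J(S_\lambda)\le2\kappa_x(\lambda+\epsilon).
$$

Apply Lemma 7 with $s=\max\{1,\|\hat S\|\}$, and use $\|R_yF_i^*\|_{\rm HS}\le\lambda\kappa_y$. This gives

$$
\|\hat S\hat B-D\|_{\rm HS}\le\kappa_y(2+3\epsilon/\lambda)J(\hat S)\le6W(\lambda)(1+\epsilon/\lambda)^2.\qquad∎
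$$

### A.2 Proof for Theorem 2

**Lemma 8.** *If $\kappa_x$ is $\eta$-regular, then for every Hilbert–Schmidt operator $Z$ into $\mathcal H$,*

$$
\sum_j\frac{\|R_x(\lambda_j)Z\|_{\rm HS}^2}{\varphi_x(\lambda_j)^2}\le\frac6{\eta^2}\|Z\|_{\rm HS}^2 .
$$

*The same statement holds for $y$.*

*Proof.* By summing over an orthonormal basis, it suffices to treat a vector $w$ in place of $Z$. Write $\Sigma=\Sigma_1^x$ and

$$
\psi(u)=\|2u\,\Sigma(\Sigma+u^2I)^{-3/2}w\|.
$$

For every $a>0$ we have $\int_0^\infty4ua^2(a+u^2)^{-3}du=1$. Diagonalizing $\Sigma$ therefore gives $\int_0^\infty\psi(u)^2\,du/u\le\|w\|^2$.

Next, $u\frac{d}{du}R_x(u)=2u^2F_2\Sigma(\Sigma+u^2I)^{-2}$. By (4), applying this operator to $w$ gives a vector of norm at most $\varphi_x(u)\psi(u)$. Regularity implies $\|R_x(u)\|\le\varphi_x(u)\to0$ as $u\to0$. Integrating from zero and using regularity again,

$$
\frac{\|R_x(\lambda)w\|}{\varphi_x(\lambda)}\le\Psi(\lambda):=\int_0^\lambda(u/\lambda)^\eta\,\psi(u)\frac{du}u .
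$$

Young's convolution inequality in the variable $\log\lambda$ gives $\int_0^\infty\Psi^2\,d\lambda/\lambda\le\|w\|^2/\eta^2$. Finally, $\Psi\ge\Psi(\lambda_j)/2$ on $[\lambda_j,2\lambda_j]$. Hence $\sum_j\Psi(\lambda_j)^2\le(4/\log2)\|w\|^2/\eta^2$. ∎

By (9), $S_{\lambda_j}$ is feasible in (7). Lemma 7 with $s=\kappa_x(\lambda_j)$, together with (10), gives $\|\hat S_j\hat B-D\|_{\rm HS}\le W(\lambda_j)E_j$, where

$$
E_j=\frac{\|R_x(\lambda_j)G_1^*\|_{\rm HS}}{\varphi_x(\lambda_j)}+\sum_{i=1}^2\frac{\|R_y(\lambda_j)F_i^*\|_{\rm HS}}{\varphi_y(\lambda_j)}+\frac{5\epsilon}{\lambda_j}.
$$

Cauchy–Schwarz and Lemma 8 now yield

$$
\|\hat D-D\|_{\rm HS}\le\Big(\sum_jW(\lambda_j)^{-2}\Big)^{-1/2}\left(\frac{3\sqrt6}\eta+\frac{10}{\sqrt3}\,\frac\epsilon{\epsilon_0}\right).
$$

It remains to compare the sum with the integral. We have $W\ge W(\lambda_j)/2$ on $[\lambda_j,2\lambda_j]$, so this interval contributes at most $4\log2\cdot W(\lambda_j)^{-2}$ to $\Omega(\epsilon_0)^{-2}$. The last grid point $\bar\lambda$ lies in $(1/2,1]$. Hence $W(\bar\lambda)\le2$, and

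$$
\int_{\bar\lambda}^\infty W^{-2}\frac{d\lambda}\lambda\le\int_{1/2}^\infty\lambda^{-3}d\lambda=2\le8W(\bar\lambda)^{-2}.
$$

Thus $\Omega(\epsilon_0)^{-2}\le8\sum_jW(\lambda_j)^{-2}$, which proves the theorem. ∎

## B Deferred Proofs: Lower Bounds and Minimax Rates

From now on, $\kappa_k,\varphi_k$ denote $\kappa_x,\varphi_x$ for odd $k$ and $\kappa_y,\varphi_y$ for even $k$. The sequences $(\lambda_k)$ below are unrelated to the grid in (7).

### B.1 The Basic Construction

**Lemma 9.** *Let $2\le N\le\infty$, $\delta>0$ and $L\ge1$. For integers $0\le k\le N$, let $t_k>0$ and $1=\lambda_0\ge\lambda_1\ge\dots>0$. If $N=\infty$, assume $\lambda_k\to0$ and set $\lambda_\infty=0$. Put $\rho_k=\lambda_kt_k$. Suppose that:*

- *(a) $\sum_{j\le k,\ j\equiv k\ (\mathrm{mod}\ 2)}t_j^2\le L^2\kappa_k(\lambda_k)^2$ for all $k$;*
- *(b) $\rho_{k+2}\le\rho_k$ whenever $k+2\le N$, and $\sum_k\lambda_k^2\le L^2$;*
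- *(c) $\sum_{k\ge1}\delta^2/(t_{k-1}\rho_k)^2\le L^2$.*

*Then there are marginals, with $\mu_2,\nu_2$ point masses at $x_*,y_*$, and two rank-$N$ models that obey the profiles, have embeddings of norm at most one pointwise, and satisfy*

$$
\|h-h'\|_{\rm tr}\le\lambda_N,\qquad h(x_*,y_*)=-h'(x_*,y_*)=\frac\delta{50L^4}.
$$

*Proof.* **Step 1: an identity.** Let $(e_j)_{1\le j\le N}$ be an orthonormal basis. Terms involving $e_j$ with $j>N$ are omitted below. For odd $-1\le k\le N$ and even $0\le l\le N$, set

$$
p_k^+=\rho_{k+2}e_{k+2},\qquad p_k^-=\rho_1e_1+\sum_{j\text{ even},\ 2\le j\le k+1}\frac\delta{\rho_j}e_j,
$$

$$
q_l^+=\rho_{l+2}e_{l+2},\qquad q_l^-=\sum_{j\text{ odd},\ 1\le j\le l+1}\frac\delta{\rho_j}e_j.
$$

Let $f_*:=p_{-1}^\pm=\rho_1e_1$, and define $q_{-2}^\pm:=g_*:=(q_0^++q_0^-)/2$. For $l\ge0$,

$$
\langle p_k^+,q_l^+\rangle=0,\qquad\langle p_k^+,q_l^-\rangle=\delta\,\mathbf 1\{k<l,\ k+2\le N\},
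$$

$$
\langle p_k^-,q_l^-\rangle=\delta,\qquad\langle p_k^-,q_l^+\rangle=\delta\,\mathbf 1\{l<k,\ l+2\le N\}.
$$

Consequently, for signs $\sigma,\tau$,

$$
U^{\sigma\tau}(k,l):=\langle p_k^\sigma,q_l^\tau\rangle+\langle p_k^{-\sigma},q_l^{-\tau}\rangle=\delta, \tag{11}
$$

with one exception: the value is zero if $N<\infty$, $\{k,l\}=\{N-1,N\}$ and $\sigma\ne\tau$. Since $N\ge2$, the exception has $k\ge1$ and $l\ge2$. Averaging (11) over $\tau$ at $l=0$ shows that it also holds at $l=-2$.

**Step 2: the first model.** For odd $k\ge1$ and even $l\ge0$, define

$$
a_k^\sigma=\frac{p_{k-2}^\sigma-p_k^\sigma}{t_k},\qquad b_l^\tau=\frac{q_{l-2}^\tau-q_l^\tau}{t_l}.
$$

By (b), $\|a_k^+\|^2\le2\lambda_k^2$. Also, $\|a_k^-\|=\delta/(t_k\rho_{k+1})$ for $k<N$, and $a_k^-=0$ for $k=N$. The same statements hold for $b_l^\pm$ with $l\ge2$. For $l=0$,

$$
\|b_0^+\|^2+\|b_0^-\|^2\le\tfrac12\big(\lambda_0^2+\delta^2/(t_0\rho_1)^2\big).
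$$

Thus $Z_x:=\sum_{k,\sigma}\|a_k^\sigma\|^2$ and $Z_y:=\sum_{l,\tau}\|b_l^\tau\|^2$ are at most $3L^2$.

Let $\mu_1$ give each of the points $(k,+),(k,-)$ the mass $\pi_k=(\|a_k^+\|^2+\|a_k^-\|^2)/(2Z_x)$. Let $x_*$ be a further point, and put

$$
f(k,\sigma)=\frac{a_k^\sigma}{3L\sqrt{\pi_k}},\qquad f(x_*)=\frac{f_*}{5L^2}.
$$

Define $\nu_1$ and $g$ in the same way from $b_l^\tau$ and $g_*$. Conditions (a)–(c) give $\|f_*\|\le L$ and $\|g_*\|\le Lt_0\le L^2$. All embeddings therefore have norm at most one.

**Step 3: the profiles.** Condition (4) is automatic for $\lambda>1$. For $\lambda\le1$, let $k$ be the largest odd index with $\lambda_k\ge\lambda$, or $k=-1$ if there is none. Telescoping gives

$$
f_*=\sum_{j\text{ odd},\ 1\le j\le k}t_ja_j^++p_k^+.
$$

By (a), the coefficients have Euclidean norm at most $L\kappa_x(\lambda)$. The remainder is zero or has norm $\rho_{k+2}\le L\varphi_x(\lambda_{k+2})\le L\lambda\kappa_x(\lambda)$. Hence

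$$
\|F_2w\|=\frac{|\langle f_*,w\rangle|}{5L^2}\le\frac{\kappa_x(\lambda)}{5L}\big(3L\|F_1w\|+\lambda\|w\|\big)\le\kappa_x(\lambda)\big(\|F_1w\|^2+\lambda^2\|w\|^2\big)^{1/2}.
$$

The argument for $y$ uses the largest even $l$ with $\lambda_l\ge\lambda$, which exists because $\lambda_0=1$.

**Step 4: the second model.** Let $\iota$ flip the sign in each point $(k,\sigma)$ and $(l,\tau)$, and fix $x_*,y_*$. Set $f'=-f\circ\iota$ and $g'=g\circ\iota$. The covariances are unchanged, so this model also obeys the profiles. At the test point, $h=-h'=\langle f_*,g_*\rangle/(25L^4)=\delta/(50L^4)$.

We have $(h-h')(x,y)=h(x,y)+h(\iota x,\iota y)$. At every training pair, this is a multiple of a first difference or a mixed second difference of $U^{\sigma\tau}$. By (11), it vanishes except at two entries of the block $A$, and these occur only if $N<\infty$. In that case, (c) gives

$$
\|h-h'\|_{\rm tr}=\frac{\sqrt2}{9L^2}\cdot\frac\delta{t_{N-1}t_N}=\frac{\sqrt2\,\lambda_N}{9L^2}\cdot\frac\delta{t_{N-1}\rho_N}\le\lambda_N.\qquad∎
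$$

### B.2 Proof for Theorem 3

**Upper bound.** Let $\epsilon>0$ and $\|h-h'\|_{\rm tr}\le\epsilon$. Run (7) on $\hat h=h$ with $\epsilon_0=\epsilon$, and apply Theorem 2 to each of the two models. The triangle inequality gives $\|D-D'\|_{\rm HS}\le63\,\Omega(\epsilon)/\eta$. The case $\epsilon=0$ follows by taking limits.

**Lower bound.** Put $\delta=\Omega(\epsilon)$, which we may assume is positive. Take $\lambda_k=2^{-k}$. Let $N$ be the first index $N\ge2$ with $\lambda_N\le\epsilon$, or $N=\infty$ if $\epsilon=0$. Define

$$
\beta_k=\frac\delta{W(\lambda_k)},\qquad\bar\beta_k=\sup_{0\le j\le N}\beta_j2^{-\eta|k-j|/2},\qquad t_k=\kappa_k(\lambda_k)\sqrt{\beta_k/\bar\beta_k}.
$$

The intervals $[4\lambda_k,8\lambda_k)$ are disjoint subsets of $[\epsilon,\infty)$, and $W\le8W(\lambda_k)$ on each. Thus $\sum_k\beta_k^2\le64/\log2$. Bounding the squared supremum by a sum gives $\sum_k\bar\beta_k^2=O(1/\eta)$. Moreover, $\bar\beta_k\ge\beta_k$, and consecutive values of $\bar\beta_k$ differ by a factor of at most $2^{\eta/2}$.

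We have

$$
t_k^2=\frac{\delta\,\kappa_k(\lambda_k)}{\varphi_{k+1}(\lambda_k)\,\bar\beta_k},\qquad\rho_k^2=\frac{\delta\,\varphi_k(\lambda_k)}{\kappa_{k+1}(\lambda_k)\,\bar\beta_k}.
$$

When $k$ increases by two, each $\varphi$ decreases by a factor of at least $4^\eta$, each $\kappa$ does not decrease, and $\bar\beta_k$ changes by a factor of at most $2^\eta$. Therefore $t_{k+2}^2\ge2^\eta t_k^2$ and $\rho_{k+2}\le\rho_k$. Since $t_k\le\kappa_k(\lambda_k)$, conditions (a) and (b) hold with $L^2=O(1/\eta)$.

For (c), use $\kappa_{k-1}(\lambda_{k-1})\ge\kappa_{k-1}(\lambda_k)/2$, $\beta_{k-1}\ge\beta_k/2$ and $\bar\beta_{k-1}\le2\bar\beta_k$. These give

$$
t_{k-1}\rho_k\ge\frac{W(\lambda_k)\beta_k}{4\bar\beta_k}=\frac\delta{4\bar\beta_k}.
$$

So (c) also holds with $L^2=O(1/\eta)$. Lemma 9 gives training distance at most $\epsilon$ and test distance $\delta/(25L^4)\ge c\eta^2\Omega(\epsilon)$. ∎

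To verify the spectral claim in Remark 1, consider Hölder profiles with $\gamma\ne0$. For some $c'>0$, we have $\bar\beta_k\lesssim2^{-c'k}$ if $\gamma<0$, and $\bar\beta_k\lesssim2^{-c'(N-k)}$ if $\gamma>0$. Each covariance is then a sum of rank-one operators whose sorted norms decay geometrically. Its eigenvalues therefore decay geometrically too.

### B.3 Proof for Theorem 4

**Upper bounds.** Let $\hat h$ be a least squares estimate over $\mathcal F$. For fixed $h'\in\mathcal F$, put $\Delta=h'-h$, so that $|\Delta|\le2$. Integrating out the Gaussian noise gives

$$
\mathbb E\exp\Big(-\tfrac14\big[(z-h')^2-(z-h)^2\big]\Big)=\mathbb E e^{-\Delta^2/8}\le e^{-\mathbb E\Delta^2/16}=e^{-\|\Delta\|_{\rm tr}^2/48}.
$$

Markov's inequality and a union bound yield $\mathbb P(\epsilon^2>t)\le2^de^{-nt/48}$. Thus $\mathbb E\epsilon^4\lesssim(d/n)^2$. Theorem 2 with $\epsilon_0=\sqrt{d/n}$ gives the general upper bound. Proposition 1 with $\lambda=\sqrt{d/n}$ gives the claim about unknown exponents.

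**A reduction for the lower bounds.** Suppose Lemma 9 provides models $h^+,h^-$ with training distance at most $d/\sqrt n$ and test values $\pm\tilde\delta/2$. Take $d$ equally weighted copies of each input space, embedded in orthogonal copies of $\mathcal H$. For $\sigma\in\{\pm\}^d$, set

$$
h_\sigma((i,x),(j,y))=\mathbf 1\{i=j\}\,h^{\sigma_j}(x,y).
$$

Flipping one sign changes $h_\sigma$ by at most $n^{-1/2}$ in training norm. The two laws of the sample then have KL divergence at most $1/6$, and total variation less than $1/2$. Under the uniform prior, every estimator misclassifies each sign with probability at least $1/4$. Each mistake costs at least $\tilde\delta^2/(4d^2)$ in squared test error. Summing over signs, as in Assouad's lemma, the risk is at least

$$
\tilde\delta^2/(16d). \tag{12}
$$

Using one copy and Theorem 3 gives $\mathfrak M(n,d)\gtrsim\Omega(n^{-1/2})^2$. By Example 2, this matches the upper bound when $\gamma\le0$ and $n\ge(2d)^2$.

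**The case $\gamma>0$.** The direct sum divides each covariance by $d$. It therefore obeys the prescribed profiles if each copy obeys, on each side,

$$
\tilde\kappa(\lambda)=\min\big\{\kappa(\lambda/\sqrt d),\ \max\{1,\lambda^{\eta-1}\}\big\},\qquad\eta=\tfrac12\min\{\theta_x,\theta_y\}.
$$

These are $\eta$-regular profiles. Let $\tilde W,\tilde\Omega$ be the associated functions. For $\lambda\le\ell:=d^{-1/(2\eta)}$, the first term attains the minimum, so $\tilde W(\lambda)=\sqrt d\,(\lambda/\sqrt d)^\gamma$.

Let $\tilde\epsilon=d/\sqrt n$. For large enough $c_0$, the condition $n\ge(2d)^{c_0}$ ensures $\tilde\epsilon\le\ell$ and $\tilde W(\tilde\epsilon)\le\ell$. Splitting the integral at $\ell$ and using $\tilde W(\lambda)\ge\lambda$,

$$
\tilde\Omega(\tilde\epsilon)^{-2}\le\frac1{2\gamma\tilde W(\tilde\epsilon)^2}+\frac1{2\ell^2}\lesssim\tilde W(\tilde\epsilon)^{-2}.
$$

The construction in App. B.2 thus gives $\tilde\delta\gtrsim\tilde W(\tilde\epsilon)=\sqrt d\,(d/n)^{\gamma/2}$. Substituting into (12) completes the proof. ∎

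## C Deferred Proofs: Section 4.3

### C.1 Proof for Theorem 5

Recursion (8) implies

$$
m_k-m_{k-1}=\frac{1-\gamma m_{k-1}}{\theta_k},\qquad1-\gamma m_k=\frac{1-\theta_{k-1}}{\theta_k}(1-\gamma m_{k-1}).
$$

Hence $m_k$ is nondecreasing, and the stated formulas for even $r$ follow. Given $N$, define, for $0\le k\le N$,

$$
\delta=\epsilon^{\gamma_N},\qquad\lambda_k=\delta^{m_k},\qquad t_k=\kappa_k(\lambda_k),\qquad\rho_k=\lambda_kt_k.
$$

Then $1=\lambda_0\ge\dots\ge\lambda_N=\epsilon$, and (8) gives $t_{k-1}\rho_k=\delta$. Within each parity class, $t_k$ is nondecreasing and $\rho_k$ is nonincreasing.

**Lower bound.** Apply Lemma 9 with $N=r$ and $L^2=r+1$.

**Upper bound.** Take $N=r+1$. Consider two models of rank at most $r$ that obey the profiles and have training distance at most $\epsilon$. Choose unit vectors $\xi,\zeta$ with

$$
\langle\xi,(D-D')\zeta\rangle=\Delta:=\|D-D'\|.
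$$

Define

$$
H(u,v)=\langle F_2^*\xi-F_1^*u,\ G_2^*\zeta-G_1^*v\rangle,
$$

and define $H'$ from the second model. Expanding the inner products shows that

$$
|H(u,v)-H'(u,v)-\Delta|\le\epsilon\,(\|u\|+\|v\|+\|u\|\|v\|). \tag{13}
$$

For odd $k$ and even $l$ in $\{0,\dots,N\}$, let $u_k^+=S_{\lambda_k}^*\xi$ and $v_l^+=T_{\lambda_l}^*\zeta$, using the first model. Define $u_k^-,v_l^-$ using the second model. By (9), $\|u_k^\pm\|\le t_k$. The residual $F_2^*\xi-F_1^*u_k^\pm$ has norm at most $2t_k$ when computed in either model, and at most $\rho_k$ in the model that defined $u_k^\pm$. The same holds for $v_l^\pm$.

If $k>l$, then $\rho_kt_l\le\rho_kt_{k-1}=\delta$. Therefore

$$
|H(u_k^+,v_l^\pm)|\le2\delta,\qquad|H'(u_k^-,v_l^\pm)|\le2\delta,\qquad\epsilon t_kt_l\le\delta.
$$

If $l>k$, the symmetric bounds hold. In both cases, the right side of (13) is at most $3\delta$. Thus, with error at most $5\delta$ in each entry,

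$$
\begin{aligned}
H(u_k^+,v_l^+)&\approx0,&H(u_k^+,v_l^-)&\approx\Delta\,\mathbf 1\{k<l\},\\
H(u_k^-,v_l^-)&\approx\Delta,&H(u_k^-,v_l^+)&\approx\Delta\,\mathbf 1\{l<k\}.
\end{aligned}
$$

Form an $N\times N$ matrix of values of $H$ as follows. To each even $i\in\{1,\dots,N\}$, assign row $u_{i-1}^+$ and column $v_i^-$. To each odd $i$, assign row $u_i^-$ and column $v_{i-1}^+$. List the odd indices in decreasing order, followed by the even indices in increasing order. The resulting matrix is within $5\delta$ entrywise of $\Delta V$, where $V$ is the upper triangular matrix of ones.

This matrix has rank at most $r<N$, because its entries are inner products in $\mathcal H$. On the other hand, $V^{-1}$ is bidiagonal with norm at most $2$, so the smallest singular value of $\Delta V$ is at least $\Delta/2$. It follows that $\Delta/2\le5N\delta$. Since $D-D'$ has rank at most $2r$,

$$
\|D-D'\|_{\rm HS}\le\sqrt{2r}\,\Delta\le15(r+1)^{3/2}\epsilon^{\gamma_{r+1}}.\qquad∎
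$$

### C.2 Proof for Proposition 6

**Upper bound.** In a balanced model with common covariance $\Sigma$,

$$
\|R_yF_1^*\|_{\rm HS}=\|\lambda^2G_2(\Sigma+\lambda^2I)^{-1}\Sigma^{1/2}\|_{\rm HS}\le\lambda/2,
$$

and likewise $\|R_xG_1^*\|_{\rm HS}\le\lambda/2$. Given two balanced models, apply Lemma 7 with $\hat h=h'$, $S=S'_\lambda$ and $s=\kappa_x(\lambda)$. Also use $\|D'-S_\lambda'B'\|_{\rm HS}\le\varphi_x(\lambda)$. For $\lambda\le1$, this gives

$$
\|D-D'\|_{\rm HS}\le3\lambda^\theta+3\epsilon\lambda^{2\theta-2}.
$$

Take $\lambda=\epsilon^{1/(2-\theta)}$.

**Lower bound.** Set

$$
s=2^{-1/\theta}\epsilon^{1/(2-\theta)},\qquad p=s^\theta\le\tfrac12,\qquad N=\lfloor1/(4p^2)\rfloor\ge1/(8p^2).
$$

Let $\mu_i=\nu_i$ be uniform on $\{i\}\times\{1,\dots,N\}$, and define $f=g$ by

$$
f(1,j)=s\sqrt N\,e_j,\qquad f(2,j)=p\sqrt N\,e_j.
$$

For the second model, replace $(s,p)$ by $(2s,p/2)$. Both models are balanced, have embeddings of norm at most one, and satisfy (5). They have the same blocks $B$ and $C$. Their training distance is $3s^2\sqrt N\le\epsilon$, and their test distance is

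$$
\tfrac34p^2\sqrt N\ge\tfrac14p=\tfrac18\epsilon^{\theta/(2-\theta)}.\qquad∎
$$
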